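\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
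\newcommand{\bW}{\bm{W}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\hrho}{\widehat{\bm{\rho}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{A quantum Anderson lemma, and sharp tomography\\ in every unitarily invariant norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical statistics, Anderson's lemma is what extends optimality from mean squared error to all norms and all confidence levels. We prove a quantum version of it. Among all states of finitely many bosonic modes, the vacuum gives the largest Husimi probability to any convex set that is invariant under a circle action with positive weights.

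We use this to find the optimal error of quantum tomography to leading order, with arbitrary entangled measurements allowed.
\begin{itemize}
\item Consider producing a Hermitian estimate of a $d$-dimensional state of rank at most~$r$, from $n$ copies, with failure probability $\delta\le 1/3$. Suppose $\beta=(rd+\ln(1/\delta))/n$ is below a universal constant. Then in \emph{every} unitarily invariant norm, the optimal worst-case error is $(1\pm O(\beta^{1/5}))\,Q/\sqrt n$. Here $Q$ is the $(1-\delta)$-quantile of the norm of an explicit Gaussian matrix, maximized over spectra. The implied constant depends on none of $n,d,r,\delta$, or the norm.
\item In particular, the copy complexity of tomography to small trace distance~$\eps$ is determined within a factor $1\pm O(\eps^{2/5})$, uniformly in $d$, $r$, and $\delta\le1/3$.
\item For fixed $d$ and $n\to\infty$, Keyl's algorithm is locally asymptotically minimax at every state, including singular and degenerate ones. This holds for all unitarily invariant norms and all confidence levels at once.
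\end{itemize}
\end{abstract}

\section{Introduction}

\emph{Quantum tomography} is the problem of estimating an unknown density matrix $\rho\in\C^{d\times d}$ from $n$ copies of it. Its error is most often measured in the trace norm, the Frobenius norm, or the operator norm. We treat these together with all other norms that do not depend on a choice of basis.

\begin{definition}
Throughout, $d\ge2$, and $N$ is a \emph{unitarily invariant norm} on $\C^{d\times d}$, meaning that $N(UXV)=N(X)$ for unitary $U,V$. We normalize it by $N(\diag(1,0,\dots,0))=1$. A \emph{tomography algorithm} is a measurement on $(\C^d)^{\otimes n}$ whose outcome $\hrho$ is a Hermitian matrix. For $r\in[d]$, let $\eps^*_N(n,d,r,\delta)$ be the infimum of those $\eps$ for which some algorithm satisfies
\[
\Pr[N(\hrho-\rho)>\eps]\le\delta\qquad\text{for every state $\rho$ of rank at most $r$.}
\]
\end{definition}

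For the trace norm, a decade of work has determined $\eps^*_N$ up to a constant factor. O'Donnell and Wright~\cite{OW16} and Haah et al.~\cite{HHJ+16} showed that $\Theta(d^2/\eps^2)$ copies are necessary and sufficient when $r=d$. The upper bound $O((rd+\ln(1/\delta))/\eps^2)$ is due to Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25}, and the lower bound $\Omega(rd/\eps^2)$ to Scharnhorst, Spilecki, and Wright~\cite{SSW25}. Several different algorithms now achieve the optimal rate. Bounds of this kind cannot tell them apart, and they do not say how many copies the problem actually takes.

In~\cite{OW17}, O'Donnell and Wright pursued a finer goal for the \emph{spectrum} of~$\rho$. They took the random-matrix description of its estimation error, valid for fixed $d$ as $n\to\infty$, and proved several of its predictions for finite~$n$ with the right constants. Here we carry out that program for the whole state, and we prove matching lower bounds against all algorithms. The relevant random matrix is the following one.

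\begin{definition}\label{def:G}
Let $\rho$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. In an eigenbasis of $\rho$, let $\bG_\rho$ be the centered Gaussian Hermitian matrix such that
\[
\Var[\tr(H\bG_\rho)]=\sum_{i,j}\max\{\alpha_i,\alpha_j\}\,|H_{ij}|^2-(\tr\rho H)^2\qquad\text{for all Hermitian $H$.}
\]
Thus its diagonal has the multinomial covariance, and its entries below the diagonal are independent complex Gaussians of variance $\max\{\alpha_i,\alpha_j\}$. Define $Q_\rho(\delta)$ by $\Pr[N(\bG_\rho)>Q_\rho(\delta)]=\delta$, and let
\[
Q=Q_N(d,r,\delta)=\sup\{Q_\rho(\delta):\operatorname{rank}\rho\le r\}.
\]
\end{definition}

\subsection{A sharp nonasymptotic theory of tomography}

Our main result says that $\bG_\rho$ governs the optimal error as soon as $n$ is large compared with the number of parameters and with $\ln(1/\delta)$.

\begin{theorem}\label{thm:main}
There are universal constants $\beta_0,C>0$ with the following property. Let $0<\delta\le1/3$, and suppose $\beta=(rd+\ln(1/\delta))/n\le\beta_0$. Then for every unitarily invariant norm~$N$,
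\[
(1-C\beta^{1/5})\,\frac{Q_N(d,r,\delta)}{\sqrt n}\ \le\ \eps^*_N(n,d,r,\delta)\ \le\ (1+C\beta^{1/5})\,\frac{Q_N(d,r,\delta)}{\sqrt n}.
\]
The upper bound is achieved by one algorithm that does not depend on~$N$.
\end{theorem}

No spectral gap is assumed, and no limit is taken in $d$, $r$, or $\delta$. The theorem applies to a qubit at confidence $2/3$, to states of very high dimension, and to exponentially small failure probabilities. The number $Q$ is the solution of a classical maximization over spectra, and its size is as follows.

\begin{proposition}\label{prop:size}
Let $\delta\le1/3$, and let $\kappa=\max\{N(\sqrt\rho):\operatorname{rank}\rho\le r\}$. Up to universal constant factors,
\[
Q\asymp\kappa\sqrt d+\sqrt{\ln(1/\delta)}.
\]
If $d\to\infty$ and $\ln(1/\delta)=o(d)$, then $Q\sim\sqrt{2d}$ for the Frobenius norm and $Q\sim\sqrt d$ for the operator norm, uniformly in~$r$.
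\end{proposition}

For the trace norm $\kappa=\sqrt r$, so the hypothesis on $\beta$ says only that the target error is small.

\begin{corollary}\label{cor:trace}
Let $N$ be the trace norm, let $\delta\le1/3$, and let $\eps$ be below a universal constant. The least number of copies that suffices for error $\eps$ on states of rank at most $r$, with failure probability~$\delta$, is $(1\pm O(\eps^{2/5}))\,Q^2/\eps^2$. The implied constant is universal.
\end{corollary}

For weaker norms the hypothesis is a real restriction. With $\delta$ constant, Theorem~\ref{thm:main} covers Frobenius-norm and operator-norm errors below a constant times $1/\sqrt r$.

\subsection{The optimality of Keyl's algorithm}

The algorithm analyzed in~\cite{OW16,OW17} is due to Keyl~\cite{Key06}; we recall it in Section~\ref{sec:keyl}. Pelecanos, Spilecki, and Wright~\cite[Section~1.1.3]{PSW25} record a suggestion of Harrow that its measurement may be the optimal one for tomography, and they note that it is unclear how to formulate this. Our second result proves it in the local asymptotic minimax sense of H\'ajek and Le~Cam (see~\cite[Chapter~8]{vdV98}). Let $\mathcal B_n(\rho,K)$ be the set of states $\rho'$ with $\operatorname{rank}\rho'\le\operatorname{rank}\rho$ and $\|\rho'-\rho\|_1\le K/\sqrt n$.

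\begin{theorem}\label{thm:keyl}
Fix $d$ and an arbitrary state $\rho\in\C^{d\times d}$.
\begin{enumerate}
\item[(i)] If $\rho_n\to\rho$, and $\hrho$ is the output of Keyl's algorithm on $\rho_n^{\otimes n}$, then $\sqrt n(\hrho-\rho_n)\to\bG_\rho$ in distribution.
\item[(ii)] For every sequence of algorithms, every unitarily invariant norm $N$, and every $t>0$,
\[
\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \sup_{\rho'\in\mathcal B_n(\rho,K)}\ \Pr_{\rho'}\bigl[\sqrt n\,N(\hrho-\rho')>t\bigr]\ \ge\ \Pr[N(\bG_\rho)>t].
\]
\end{enumerate}
By (i), Keyl's algorithm attains equality in (ii) for all $N$ and $t$.
\end{theorem}

Keyl's algorithm always outputs a density matrix and needs no prior information. Its competitor in~(ii) may be designed with knowledge of $\rho$, $N$, and~$t$.

\subsection{Techniques}

Classically, lower bounds of this precision rest on Anderson's lemma~\cite{And55}: a Gaussian measure gives a symmetric convex set the most mass when the two are centered at the same point. That suffices because every posterior distribution in a Gaussian experiment is a translate of one fixed Gaussian. A quantum learner has more freedom. By choosing her measurement, she can produce posteriors of the form $|f|^2\,d\gamma$, where $d\gamma=\pi^{-D}e^{-|z|^2}dz$ is the standard Gaussian on $\C^D$ and $f$ is an entire function. Our main tool shows that this freedom does not help.

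\begin{theorem}[Quantum Anderson lemma]\label{thm:anderson}
Let $w_1,\dots,w_D$ be positive integers. Call a set or function \emph{invariant} if it is preserved by all the rotations $R_tz=(e^{\mathrm iw_1t}z_1,\dots,e^{\mathrm iw_Dt}z_D)$. Let $f$ be entire, with $\int|f|^2d\gamma=1$. Then for every invariant convex set $K\subseteq\C^D$,
\begin{equation}\label{eq:qa-set}
\int_K|f|^2\,d\gamma\le\gamma(K).
\end{equation}
Also, for every invariant, smooth, plurisubharmonic function $\varphi$ that is bounded below,
\begin{equation}\label{eq:qa-psh}
\int e^{-\varphi}|f|^2\,d\gamma\le\int e^{-\varphi}\,d\gamma.
\end{equation}
\end{theorem}

Here \emph{plurisubharmonic} means that the matrix $(\partial_j\dbar_i\varphi)$ is positive semidefinite, as it is for convex~$\varphi$. If $K$ is invariant under rotating each coordinate separately, then monomials are orthogonal on~$K$ and~\eqref{eq:qa-set} is easy. The trace-norm ball does not have that much symmetry.

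The closest earlier result we know is the correlation inequality of Barthe and Cordero-Erausquin~\cite{BC24} for plurisubharmonic functions. For equal weights it gives $\int\varphi|f|^2d\gamma\ge\int\varphi\,d\gamma$, which is the first-order term of~\eqref{eq:qa-psh} for small~$\varphi$. It controls expectations but not probabilities. Harg\'e~\cite{Har04} proved a real counterpart of~\eqref{eq:qa-psh}, with a convex function in place of $|f|^2$. Our proof uses H\"ormander's $L^2$ method~\cite{Hor65}. The idea of using symmetry to enlarge the spectral gap in that method comes from Cordero-Erausquin, Fradelizi, and Maurey~\cite{CFM04}; we iterate it through all Fourier modes.

To apply the lemma to tomography, we give the learner the \emph{Cholesky factor} of the state, encoded as a coherent state. She can make copies of the state from it, so it is at least as useful as the copies. It turns out to be no more useful to leading order. Triangularity also makes all the weights $w_j$ positive, as Theorem~\ref{thm:anderson} requires.

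For the upper bound we start, as in~\cite{PSTW25}, with the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ25}. We then make two Gaussian measurements, the second chosen according to the first. The error is \emph{exactly} a multiple of some $\bG_\sigma$, plus a term that is quadratic in a Gaussian matrix. No central limit theorem is needed, and this is why the bound is uniform in $d$ and~$\delta$.

\subsection{Asymptotic quantum statistics}

For pure states, Hayashi~\cite{Hay98} identified the optimal measurement, so the case $r=1$ is already well understood. For mixed states in fixed dimension, sharp constants are known for expected losses that are locally quadratic. They come from the Holevo bound~\cite{Hol82} and from quantum local asymptotic normality, developed by Kahn and Gu\c{t}\u{a}~\cite{KG09} for nondegenerate spectra and by Lahiry and Nussbaum~\cite{LN21} for low rank. Yang, Chiribella, and Hayashi~\cite{YCH19} also treat tail probabilities of certain quadratic losses.

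The covariance in Definition~\ref{def:G} is the one this theory predicts, and for nondegenerate $\rho$ it strongly suggests Theorem~\ref{thm:keyl}(i). Two-stage measurements are standard in that literature~\cite{GM00}, and purification has been used to attain the Holevo bound~\cite{Zho26}. What we add is the treatment of all unitarily invariant norms and confidence levels, with error terms that are free of the dimension and of spectral gaps.

A different kind of optimality concerns the exponential decay of the failure probability at fixed accuracy. Grootveld, Maloney, Pollack, and Wu~\cite{GMPW26} proved Keyl's conjecture that his algorithm has the best large-deviation rate function among covariant protocols. That regime has $\ln(1/\delta)$ proportional to $n$, with $d$ fixed.

\subsection{Future work}

We do not know whether Keyl's algorithm itself achieves the upper bound of Theorem~\ref{thm:main} uniformly in~$d$. Our uniform algorithm may output a matrix that is not a state, and we make no claim about its gate complexity. For norms weaker than the trace norm, the range $n\lesssim rd$ is not covered here.

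\subsection{Organization}

Section~\ref{sec:prelims} collects preliminaries and proves Proposition~\ref{prop:size}. Section~\ref{sec:anderson} proves the quantum Anderson lemma. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the matching algorithm. Section~\ref{sec:keyl} analyzes Keyl's algorithm.

\section{Preliminaries}\label{sec:prelims}

Random variables are in boldface. The letters $c,C$ denote positive universal constants, which may change from line to line. A standard complex Gaussian has law $\gamma$ on~$\C$, and a \emph{Ginibre matrix} has independent standard complex Gaussian entries. We write $\langle X,Y\rangle=\tr X^\dagger Y$ for matrices. Our normalization gives $\|X\|_\infty\le N(X)\le\|X\|_1$, and we have $N(AXB)\le\|A\|_\infty N(X)\|B\|_\infty$. Rectangular matrices are padded with zeros when necessary.

We freely use Gaussian concentration, Bernstein's inequality, and the bound $\sqrt a+C\sqrt b$ on the expected operator norm of an $a\times b$ Ginibre matrix. By Jensen's inequality, replacing some entries of a Ginibre matrix by zeros cannot increase the expectation of any norm.

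\subsection{Bosonic modes}

The Fock space of $D$ modes is $\bigoplus_{k\ge0}\mathrm{Sym}^k(\C^D)$, with annihilation operators $a_1,\dots,a_D$. The \emph{photon number} operator $\mathsf n$ equals $k$ on the $k$th summand. For $z\in\C^D$, the \emph{coherent state} is
\[
\ket z=e^{-|z|^2/2}\bigoplus_{k\ge0}\frac{z^{\otimes k}}{\sqrt{k!}}.
\]
We use the following standard facts (see~\cite{Hol82}).
\begin{itemize}
\item Measuring $\mathsf n$ on $\ket z$ gives $\bk\sim\mathrm{Poisson}(|z|^2)$ and leaves $\bk$ copies of the unit vector $z/|z|$.
\item Translations and unitary transformations of $z$ are implemented, up to phase, by unitaries on Fock space.
\item The operators $\pi^{-D}\proj z\,dz$ form the \emph{heterodyne} measurement. Its outcome distribution on a state~$\omega$ is the \emph{Husimi distribution} of~$\omega$. For $\ket\theta$, this is $\gamma$ translated by~$\theta$. For any pure state~$\psi$, it is $|f|^2d\gamma$, where $f(z)=e^{|z|^2/2}\langle\psi|z\rangle$ is entire.
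\item The operators $\mathsf x_j=(a_j+a_j^\dagger)/2$ commute. For bounded measurable $F$ on $\R^D$,
\begin{equation}\label{eq:marginal}
\pi^{-D}\int F(\re z)\proj z\,dz=\E[F(\mathsf x+\bg)],\qquad\bg\sim\mathcal N(0,\tfrac14I).
\end{equation}
\end{itemize}

\subsection{The Gaussian matrix and its quantiles}

\begin{notation}\label{not:L}
Let $\rho=\diag(\alpha)$ be sorted and have rank at most $r$. Let $B$ be the $d\times r$ matrix with $B_{jj}=\sqrt{\alpha_j}$ and zeros elsewhere. For $W\in\C^{d\times r}$, write
\[
\cL(W)=WB^\dagger+BW^\dagger,\qquad\cL_0(W)=\cL(W)-\rho\tr\cL(W).
\]
\end{notation}

Let $\bW$ be lower triangular with independent entries, which are $\mathcal N(0,\frac14)$ on the diagonal and standard complex Gaussians below it. Comparing covariances shows that
\begin{equation}\label{eq:G-rep}
\bG_\rho\text{ has the same law as }\cL_0(\bW).
\end{equation}
Since $d\ge2$, the matrix $\bG_\rho$ is nonzero almost surely. So $N(\bG_\rho)$ has a continuous distribution function, strictly increasing on $(0,\infty)$, and $Q_\rho(\delta)$ is well defined.

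\begin{lemma}\label{lem:quantile}
For $0<\delta'\le\delta\le1/2$, we have $Q_\rho(\delta')\le(\delta/\delta')^3Q_\rho(\delta)$ and $\E N(\bG_\rho)\le3Q_\rho(\delta)$.
\end{lemma}

\begin{proof}
Let $\bg\sim\mathcal N(0,1)$, and define $y(\delta)$ by $\Pr[|\bg|>y(\delta)]=\delta$. The S-inequality~\cite{LO99} says that, among closed symmetric convex sets of a given centered Gaussian measure, a slab gains the least measure under dilation by any $u\ge1$. Hence
\[
\Pr[N(\bG_\rho)>uQ_\rho(\delta)]\le\Pr[|\bg|>uy(\delta)]\qquad\text{for }u\ge1.
\]
Integrating over $u$ and using $y(\delta)\ge2/3$ gives the second claim. Taking $u=y(\delta')/y(\delta)$ gives $Q_\rho(\delta')\le uQ_\rho(\delta)$. The Mills ratio bound yields $|d\ln y/d\ln\delta|\le y^{-2}\le3$, so $u\le(\delta/\delta')^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
We have $N(\cL_0(W))\le4\|W\|_F$. So by~\eqref{eq:G-rep} and Gaussian concentration,
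\begin{equation}\label{eq:conc}
|Q_\rho(\delta)-\E N(\bG_\rho)|\le C\sqrt{\ln(1/\delta)}.
\end{equation}
Also $\E N(\bG_\rho)\le2N(\sqrt\rho)\E\|\bW\|_\infty+1\le C\kappa\sqrt d$. This proves the upper bound on $Q$.

For the lower bound, first take $\rho$ pure. Then $N(\bG_\rho)\ge|(\bG_\rho)_{21}|$, which gives $Q\ge\sqrt{\ln(1/\delta)}$. Next take any $\rho$ of rank at most $r$, and let $k=\min\{r,\lfloor d/2\rfloor\}\ge r/3$. The lower-left $(d-k)\times k$ block of $\bG_\rho$ is $\bX A$, where $\bX$ is Ginibre and $A=\diag(\sqrt{\alpha_1},\dots,\sqrt{\alpha_k})$. The triangle inequality gives $N(A)\ge N(\sqrt\rho)/3$.

Let $|\bX|=(\bX^\dagger\bX)^{1/2}$. By unitary invariance, $\E|\bX|=bI$ for a scalar $b$. We have $\E\tr|\bX|^2=k(d-k)$ and $\E\tr|\bX|^4=k(d-k)d$, so H\"older's inequality gives $b\ge(d-k)/\sqrt d\ge\sqrt d/2$. By Jensen's inequality,
\[
\E N(\bG_\rho)\ge\E N(|\bX|A)\ge bN(A)\ge\tfrac16\sqrt d\,N(\sqrt\rho).
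\]
Lemma~\ref{lem:quantile} now gives $Q\ge\kappa\sqrt d/18$.

For the last assertion, it suffices by~\eqref{eq:conc} to estimate means. For pure $\rho$, the Frobenius and operator norms of $\bG_\rho$ are $\sqrt2|\bm z|$ and $|\bm z|$, where $\bm z$ is standard Gaussian in $\C^{d-1}$. For general $\rho$, we have $\E\|\bG_\rho\|_F^2\le2d$. For the operator norm, split $\bG_\rho$ into blocks after index $k=\lceil\sqrt d\rceil$. Since $\alpha_{k+1}\le1/k$, both diagonal blocks have expected norm $O(d^{1/4})$. The off-diagonal part has expected norm at most $\sqrt d+O(d^{1/4})$.
\end{proof}

\subsection{Second-order terms}

Both halves of Theorem~\ref{thm:main} use the same error budget. In the setting of that theorem, put
\[
\tau=\beta^{1/5}.
\]
We take $\beta_0$ small enough that $\tau$ is below any universal constant that we need. Since $\tau^2n=\tau^{-3}(rd+\ln(1/\delta))$, the Chernoff bound gives, for every $\mu\ge(1+\tau/2)n$,
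\begin{equation}\label{eq:poisson}
\Pr[\mathrm{Poisson}((1-\tau)n)>n],\quad\Pr[\mathrm{Poisson}(\mu)<n]\ \le\ e^{-c\tau^2n}\ \le\ \tau\delta.
\end{equation}

\begin{lemma}\label{lem:second}
Let $\bX$ be a $d\times r$ Ginibre matrix, possibly with some entries replaced by zeros. Let $\bg\sim\mathcal N(0,1)$, not necessarily independent of $\bX$. Except with probability $\tau\delta$, both of the following hold:
\begin{align}
\|\bX\|_F+|\bg|&\le C\tau^2\sqrt n,\label{eq:second-a}\\
N(\bX\bX^\dagger)+\bigl|\|\bX\|_F^2-\E\|\bX\|_F^2\bigr|+|\bg|\,\|\bX\|_F&\le C\tau^2\sqrt n\,Q.\label{eq:second-b}
\end{align}
\end{lemma}

\begin{proof}
The function $X\mapsto N(XX^\dagger)^{1/2}$ is a norm, since it is the supremum of $\|H^{1/2}X\|_F$ over positive semidefinite $H$ in the dual unit ball of $N$. It is at most $\|X\|_F$. It is also at most $N(I_r)^{1/2}\|X\|_\infty$, where $I_r$ is a projector of rank $r$, and $N(I_r)\le\kappa\sqrt r$.

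Let $x=\ln(4/(\tau\delta))$. By Gaussian concentration and Bernstein's inequality, each of the following fails with probability at most $e^{-x}$:
\begin{gather*}
N(\bX\bX^\dagger)\le C(\kappa\sqrt r\,d+x),\qquad\bigl|\|\bX\|_F^2-\E\|\bX\|_F^2\bigr|\le C(\sqrt{rdx}+x),\\
\|\bX\|_F\le C(\sqrt{rd}+\sqrt x),\qquad|\bg|\le C\sqrt x.
\end{gather*}
When they all hold, the left side of~\eqref{eq:second-b} is at most $C(\sqrt{rd}+\sqrt x)(\kappa\sqrt d+\sqrt x)$. By the definition of $\beta$ and Proposition~\ref{prop:size},
\[
\sqrt{rd}+\sqrt x\le C\tau^{5/2}\sqrt{n\ln(1/\tau)},\qquad\kappa\sqrt d+\sqrt x\le CQ\sqrt{\ln(1/\tau)}.
\]
Both claims follow, because $\sqrt\tau\ln(1/\tau)\le1$.
\end{proof}

\section{The quantum Anderson lemma}\label{sec:anderson}

\subsection{A spectral gap in each Fourier mode}

Fix $\varphi$ as in Theorem~\ref{thm:anderson}. Put $\Phi=|z|^2+\varphi$, and let $\mu$ be the probability measure proportional to $e^{-\Phi}dz$. In this subsection, norms and inner products are those of $L^2(\mu)$. The formal adjoint of $\dbar_j=\partial/\partial\bar z_j$ is $\dbar_j^*=-\partial_j+(\partial_j\Phi)$. Define
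\[
\Box=\sum_jw_j\,\dbar_j^*\dbar_j.
\]
For an integer $\ell$, let $\cH_\ell$ be the space of $u\in L^2(\mu)$ such that $u\circ R_t=e^{-\mathrm i\ell t}u$ for all $t$. Let $\cD_\ell$ consist of its smooth, compactly supported elements. Averaging over the circle against $e^{\mathrm i\ell t}$ is the orthogonal projection onto $\cH_\ell$. This projection maps $C_c^\infty$ onto $\cD_\ell$ and commutes with~$\Box$. By the chain rule, $\dbar_j$ maps $\cD_\ell$ into $\cD_{\ell-w_j}$.

\begin{lemma}\label{lem:gap}
For every integer $\ell$ and every $u\in\cD_\ell$,
\[
\langle\Box u,u\rangle=\sum_jw_j\|\dbar_ju\|^2\ \ge\ \ell\,\|u\|^2.
\]
\end{lemma}

\begin{proof}
This is trivial for $\ell\le0$. Let $\ell\ge1$, and assume the claim for all smaller integers. Take $u\in\cD_\ell$ and write $u_i=\dbar_iu$. The commutator $[\dbar_i,\dbar_j^*]$ is multiplication by $\partial_j\dbar_i\Phi$, so
\[
\dbar_i\Box u=\Box u_i+\sum_jw_j(\partial_j\dbar_i\Phi)\,u_j.
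\]
Take the inner product with $w_iu_i$ and sum over $i$. The matrix $(\partial_j\dbar_i\Phi)$ is at least the identity, and the induction hypothesis applies to each $u_i\in\cD_{\ell-w_i}$. Therefore
\begin{align}
\|\Box u\|^2&=\sum_iw_i\langle\Box u_i,u_i\rangle+\int\sum_{i,j}(\partial_j\dbar_i\Phi)\,w_ju_j\,\overline{w_iu_i}\,d\mu\notag\\
&\ge\sum_iw_i(\ell-w_i)\|u_i\|^2+\sum_iw_i^2\|u_i\|^2\ =\ \ell\,\langle\Box u,u\rangle.\label{eq:bochner}
\end{align}

Next we check that the nonnegative symmetric operator $\Box$, with domain $\cD_\ell$, is essentially self-adjoint on $\cH_\ell$. It suffices to show that any $h\in\cH_\ell$ orthogonal to $(\Box+1)\cD_\ell$ vanishes. Such an $h$ is orthogonal to all of $(\Box+1)C_c^\infty$. By elliptic regularity, it is a smooth solution of $(\Box+1)h=0$. Let $\chi_L(z)=\chi(|z|/L)$, where $\chi$ is a real, smooth, compactly supported function equal to $1$ near~$0$. Integration by parts gives
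\[
0=\re\langle(\Box+1)h,\chi_L^2h\rangle=\|\chi_Lh\|^2+\sum_jw_j\bigl(\|\dbar_j(\chi_Lh)\|^2-\|h\,\dbar_j\chi_L\|^2\bigr).
\]
The subtracted terms are $O(L^{-2})$ as $L\to\infty$. Hence $h=0$.

Inequality~\eqref{eq:bochner} extends to the domain of the self-adjoint closure of $\Box$. By the spectral theorem, the spectrum of this closure lies in $\{0\}\cup[\ell,\infty)$. It remains to show that its kernel is trivial. If $u$ is in the kernel, there are $u^{(k)}\in\cD_\ell$ with $u^{(k)}\to u$ and $\Box u^{(k)}\to0$. Then $\dbar_ju^{(k)}\to0$ in $L^2(\mu)$ for each~$j$, so $u$ is entire. Under $R_t$, every monomial is multiplied by $e^{\mathrm imt}$ for some $m\ge0$, whereas $u$ is multiplied by $e^{-\mathrm i\ell t}$. So all Taylor coefficients of $u$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anderson}]
Inequality~\eqref{eq:qa-psh} is the assertion that $\int|f|^2d\mu\le\int|f|^2d\gamma$. Say that a holomorphic polynomial $f$ has \emph{weight} $\ell$ if $f\circ R_t=e^{\mathrm i\ell t}f$. We first prove the assertion for such $f$, by induction on~$\ell$. Polynomials of weight $0$ are constant, and equality holds for them.

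Let $\ell\ge1$. Apply Lemma~\ref{lem:gap} to $\chi_L\bar f\in\cD_\ell$ and let $L\to\infty$. This is justified because $\mu$ is at most a constant multiple of $\gamma$. Each $\partial_jf$ is zero or has weight $\ell-w_j$, so the induction hypothesis gives
\[
\ell\int|f|^2d\mu\ \le\ \sum_jw_j\int|\partial_jf|^2d\mu\ \le\ \sum_jw_j\int|\partial_jf|^2d\gamma\ =\ \ell\int|f|^2d\gamma.
\]
The last equality holds because the monomials $z^k$ are orthogonal in $L^2(\gamma)$, with squared norms $\prod_jk_j!$.

Polynomials of different weights are orthogonal for both $\mu$ and $\gamma$, so the assertion holds for all polynomials. These are dense among the entire functions in $L^2(\gamma)$, which proves~\eqref{eq:qa-psh}.

For~\eqref{eq:qa-set}, we may assume that $K$ is nonempty. We may also assume it is closed, since its boundary is null. Let $\varphi_k$ be the convolution of $k\cdot\mathrm{dist}(\cdot,K)$ with a smooth radial probability density supported in the ball of radius $k^{-2}$. Then $\varphi_k$ is smooth, convex, nonnegative, and invariant. Moreover $e^{-\varphi_k}\to1_K$ pointwise. Now apply~\eqref{eq:qa-psh} and dominated convergence.
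\end{proof}

A nonnegative log-concave function is an integral of indicators of convex sets, namely its superlevel sets. So for every bounded, invariant, log-concave $F\ge0$, Theorem~\ref{thm:anderson} gives the operator inequality
\begin{equation}\label{eq:qa-op}
\pi^{-D}\int F(z)\proj z\,dz\ \preceq\ \Bigl(\int F\,d\gamma\Bigr)\cdot I.
\end{equation}

\begin{remark}
Central symmetry, which is enough for Anderson's lemma, is not enough here. By~\eqref{eq:marginal}, a state squeezed in $\mathsf x$ gives the strip $\{|\re z|\le1\}$ more Husimi probability than the vacuum does.
\end{remark}

\subsection{Posteriors are Husimi distributions}

The following computation links Theorem~\ref{thm:anderson} to estimation.

\begin{lemma}\label{lem:posterior}
Let $\bTheta=\bX/\sqrt\tau$, where $\bX\sim\gamma$ and $\tau>0$ is arbitrary. Let $\bY$ be the outcome of any measurement on $\ket\bTheta$. Conditioned on $\bY$, the vector $\sqrt{1+\tau}\,\bTheta$ has the Husimi distribution of some state.
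\end{lemma}

\begin{proof}
Let $\bar\omega=(\tau/(1+\tau))^D(1+\tau)^{-\mathsf n}$, which is a state. Put $z=\sqrt{1+\tau}\,\Theta$. The definition of coherent states gives $(1+\tau)^{-\mathsf n/2}\ket z=e^{-\tau|\Theta|^2/2}\ket\Theta$. Hence
\[
(\tau/\pi)^De^{-\tau|\Theta|^2}\proj\Theta\,d\Theta=\bar\omega^{1/2}\proj z\,\bar\omega^{1/2}\,\pi^{-D}dz.
\]
If the measurement is $\mathsf M$, the joint law of $(\bY,\sqrt{1+\tau}\,\bTheta)$ is therefore $\langle z|\bar\omega^{1/2}\mathsf M(dY)\bar\omega^{1/2}|z\rangle\,\pi^{-D}dz$. By the Radon--Nikodym theorem for trace-class-valued measures, $\bar\omega^{1/2}\mathsf M(dY)\bar\omega^{1/2}=\omega_Y\,\nu(dY)$ for a probability measure $\nu$ and states $\omega_Y$. The conditional law is the Husimi distribution of $\omega_{\bY}$.
\end{proof}

For example, let $K$ be the unit ball of any complex norm on $\C^D$. Then no estimate of $\bTheta$ has its error in $K$ with probability above $\gamma(\sqrt{1+\tau}\,K)$. Heterodyning and reporting the posterior mean attains this value exactly.

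\section{Lower bounds for tomography}\label{sec:lower}

Fix a sorted state $\rho=\diag(\alpha)$, let $r'$ be its exact rank, and use Notation~\ref{not:L} with $r'$ columns. Identify the lower triangular $d\times r'$ complex matrices with $\C^D$, so that there is one bosonic mode for each position $(i,j)$ with $j\le r'$ and $i\ge j$. Note that $D\le r'd$.

\subsection{The linearized problem}

\begin{lemma}\label{lem:linear}
Let $\bm V$ have the Husimi distribution of any state of these $D$ modes. For every Hermitian $Y$ and every $t\ge0$,
\[
\Pr[N(\cL_0(\bm V)-Y)\le t]\le\Pr[N(\bG_\rho)\le t].
\]
\end{lemma}

\begin{proof}
Split a lower triangular matrix $V$ into its diagonal part $u$ and its strictly lower part $z$. Then $\cL_0(V)=\cL_0(\re u)+\cL(z)$. The first term is diagonal, and $\cL(z)_{ij}=\sqrt{\alpha_j}\,z_{ij}$ for $j\le r'$ and $i>j$. Translates of Husimi distributions are Husimi distributions, and $\alpha_j>0$ for $j\le r'$. So by translating~$z$, we may assume that $Y_{ij}=0$ at all of these positions.

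Let $U_s$ be the diagonal unitary whose $i$th entry is $e^{\mathrm is\min\{i,r'+1\}}$. It commutes with $Y$ and with all diagonal matrices. Also $U_s\cL(z)U_s^\dagger=\cL(R_sz)$, where $R_s$ has the weights
\[
w_{ij}=\min\{i,r'+1\}-j\ \ge\ 1.
\]
For $h\in\R^{r'}$, viewed as a diagonal matrix, define
\[
F_h(z)=\Pr_{\bg\sim\mathcal N(0,I/4)}\bigl[N(\cL_0(h+\bg)+\cL(z)-Y)\le t\bigr].
\]
This function is invariant because $N$ is unitarily invariant. It is log-concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{Pre73}.

The probability in the lemma is the expectation, in the given state, of the operator
\[
T=\pi^{-D}\int1[N(\cL_0(\re u)+\cL(z)-Y)\le t]\;\proj u\otimes\proj z\,du\,dz.
\]
Represent the diagonal modes on $L^2(\R^{r'})$, with $\mathsf x$ acting as multiplication by $h$. By~\eqref{eq:marginal}, $T$ acts at each point $h$ as the operator $\pi^{-(D-r')}\int F_h(z)\proj z\,dz$ on the remaining modes. So~\eqref{eq:qa-op} and~\eqref{eq:G-rep} give
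\[
\|T\|_\infty\le\sup_h\int F_h\,d\gamma=\sup_h\Pr[N(\bG_\rho+\cL_0(h)-Y)\le t]\le\Pr[N(\bG_\rho)\le t].
\]
The last step is the classical Anderson lemma.
\end{proof}

\subsection{A prior on Cholesky factors}

Let $m,\tau>0$ be arbitrary for now, and let $\bTheta=\bX/\sqrt\tau$ with $\bX\sim\gamma$ on $\C^D$. Define
\[
\bm\theta=\sqrt m\,B+\bTheta,\qquad\bm\rho'=\frac{\bm\theta\bm\theta^\dagger}{\|\bm\theta\|_F^2},\qquad\bar m=\E\|\bm\theta\|_F^2=m+D/\tau.
\]
Then $\bm\rho'$ is a random state of rank at most $r'$. The unit vectors $B$ and $\bm\theta/\|\bm\theta\|_F$ in $\C^d\otimes\C^{r'}$ purify $\rho$ and $\bm\rho'$. The sine of the angle between them is at most $\|\bTheta\|_F/\sqrt m$, so
\begin{equation}\label{eq:close}
\|\bm\rho'-\rho\|_1\le2\|\bTheta\|_F/\sqrt m.
\end{equation}
Now expand $\bm\theta\bm\theta^\dagger=m\rho+\sqrt m\,\cL(\bTheta)+\bTheta\bTheta^\dagger$ in the identity $\bar m\bm\rho'=\bm\theta\bm\theta^\dagger-(\|\bm\theta\|_F^2-\bar m)\bm\rho'$. This gives
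\begin{equation}\label{eq:linearize}
\frac{\bar m\bm\rho'-m\rho}{\sqrt m}=\cL_0(\bTheta)+\bm\Delta,\qquad
\bm\Delta=\frac{\bTheta\bTheta^\dagger-(\|\bTheta\|_F^2-D/\tau)\bm\rho'}{\sqrt m}-(\bm\rho'-\rho)\tr\cL(\bTheta).
\end{equation}

\begin{theorem}\label{thm:bayes}
Let $\hrho$ be the output of any algorithm on $n$ copies of $\bm\rho'$. Given $\bm\theta$, let $\bk\sim\mathrm{Poisson}(\|\bm\theta\|_F^2)$. Then for all $\eps,u\ge0$,
\[
\Pr[N(\hrho-\bm\rho')\le\eps]\le\Pr\Bigl[N(\bG_\rho)\le\sqrt{1+\tau}\Bigl(\frac{\bar m\eps}{\sqrt m}+u\Bigr)\Bigr]+\Pr[N(\bm\Delta)>u]+\Pr[\bk<n].
\]
\end{theorem}

\begin{proof}
We turn the algorithm into a measurement on $\ket\bTheta$. Translate this state to $\ket{\bm\theta}$ and measure its photon number $\bk$. Discarding the factors $\C^{r'}$ leaves $\bk$ copies of $\bm\rho'$. If $\bk\ge n$, run the algorithm on $n$ of them and output $\bY=(\bar m\hrho-m\rho)/\sqrt m$. Otherwise output $\bY=0$.

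Suppose that $\bk\ge n$, that $N(\hrho-\bm\rho')\le\eps$, and that $N(\bm\Delta)\le u$. Then~\eqref{eq:linearize} gives
\[
N(\cL_0(\bTheta)-\bY)\le\bar m\eps/\sqrt m+u.
\]
To bound the probability of this inequality, multiply it by $\sqrt{1+\tau}$, condition on $\bY$, and apply Lemmas~\ref{lem:posterior} and~\ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose an algorithm achieves error $\eps$ with failure probability at most $\delta$ on all states of rank at most $r$. Fix any such state $\rho$. Apply Theorem~\ref{thm:bayes} with $\tau=\beta^{1/5}$ and $m=(1+\tau)n$. Since $D/\tau\le\tau^4n$, we have $\bar m/\sqrt m\le(1+C\tau)\sqrt n$.

We can write $\tr\cL(\bTheta)=\sqrt{2/\tau}\,\bg$ with $\bg\sim\mathcal N(0,1)$. Apply Lemma~\ref{lem:second} to $\bX$ and $\bg$. Outside an event of probability $\tau\delta$, the bounds~\eqref{eq:second-b} and~\eqref{eq:close} give $N(\bm\Delta)\le C\tau Q$. Outside the same event, \eqref{eq:second-a} gives
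\[
\|\bm\theta\|_F^2\ge m-\sqrt m\,|\tr\cL(\bTheta)|\ge(1+\tau-C\tau^{3/2})n\ge(1+\tau/2)n.
\]
So $\Pr[\bk<n]\le2\tau\delta$ by~\eqref{eq:poisson}. Theorem~\ref{thm:bayes} now yields
\[
1-\delta\le\Pr\bigl[N(\bG_\rho)\le(1+C\tau)\sqrt n\,\eps+C\tau Q\bigr]+3\tau\delta.
\]
In other words, $Q_\rho((1+3\tau)\delta)\le(1+C\tau)\sqrt n\,\eps+C\tau Q$. Since $(1+3\tau)\delta\le1/2$, Lemma~\ref{lem:quantile} shows that the left side is at least $(1+3\tau)^{-3}Q_\rho(\delta)$. Taking the supremum over $\rho$ and rearranging gives $\sqrt n\,\eps\ge(1-C\tau)Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keyl}(ii)]
Fix $\tau,u>0$. Apply Theorem~\ref{thm:bayes} with $m=n+n^{2/3}$ and $\eps=t/\sqrt n$. As $n\to\infty$, we have $\bar m\eps/\sqrt m\to t$, $\bm\Delta\to0$ almost surely, and $\Pr[\bk<n]\to0$. By~\eqref{eq:close}, $\bm\rho'\in\mathcal B_n(\rho,K)$ whenever $\|\bTheta\|_F\le K/2$. So the limit inferior in the theorem is at least
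\[
\Pr[N(\bG_\rho)>\sqrt{1+\tau}\,(t+u)]-\Pr[\|\bTheta\|_F>K/2].
\]
Let $K\to\infty$, and then let $\tau,u\to0$.
\end{proof}

\section{Tomography with Gaussian error}\label{sec:upper}

We identify a purification of $\rho$ in $\C^d\otimes\C^r$ with a $d\times r$ matrix $M$ satisfying $MM^\dagger=\rho$. A \emph{random purification} is $\bM=M\bm V$, where $\bm V\in U(r)$ is Haar random.

\begin{theorem}[\cite{TWZ25}; see also {\cite[Theorem~1.1]{PSTW25}}]\label{thm:purify}
For all $k,d,r$, there is a quantum channel that maps $\rho^{\otimes k}$ to the mixture of the pure states $\bM^{\otimes k}$, for every state $\rho$ of rank at most $r$.
\end{theorem}

\subsection{The algorithm}

Let $\tau=\beta^{1/5}$, $m=(1-\tau)n$, and $m'=(1-\tau)m$. We describe the algorithm as though it had an unlimited supply of copies. The actual algorithm gives up if Step~1 asks for more than $n$.

\paragraph{Step 1: prepare a coherent state.} Draw $\bk\sim\mathrm{Poisson}(m)$, and apply Theorem~\ref{thm:purify} to $\bk$ copies of~$\rho$. Regard the result as a state of $rd$ modes, with annihilation operators $a_{ij}$ for $i\in[d]$ and $j\in[r]$. The law of $\bM$ is invariant under a global phase, which removes the coherences between photon numbers. So this state is exactly the mixture of the coherent states $\ket{\sqrt m\,\bM}$. In the analysis we may therefore assume that the input is $\ket{\sqrt m\,M}$, for a fixed but unknown purification $M$.

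\paragraph{Step 2: make a rough estimate.} Adjoin vacuum modes, and use a unitary transformation of the modes to obtain $\ket{\sqrt{\tau m}\,M}\otimes\ket{\sqrt{m'}\,M}$. Heterodyne the first factor and divide by $\sqrt{\tau m}$. The result is
\[
\bM_0=M+\bX/\sqrt{\tau m},\qquad\text{where $\bX$ is a $d\times r$ Ginibre matrix.}
\]
Put $\bS=\bM_0\bM_0^\dagger$ and $\bsigma=\bS/\tr\bS$. Then $\bsigma$ is a known state of rank at most $r$.

\paragraph{Step 3: measure the linear correction.} Use the second factor to estimate
\[
\bY=M\bM_0^\dagger+\bM_0M^\dagger
\]
as follows. Pass to the singular bases of $\bM_0$, so that it is diagonal with entries $\sqrt{s_1}\ge\dots\ge\sqrt{s_r}$. Set $s_i=0$ for $i>r$. For each position with $j\le r$ and $i>j$, adjoin a vacuum mode with annihilation operator $b_{ij}$. Define
\[
\mathsf A_{jj}=\sqrt{s_j}\,(a_{jj}+a_{jj}^\dagger),\qquad\mathsf A_{ij}=\sqrt{s_j}\,a_{ij}+\sqrt{s_i}\,a_{ji}^\dagger+\sqrt{s_j-s_i}\;b_{ij}^\dagger,
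\]
omitting the middle term when $i>r$. These operators act on disjoint sets of modes, and
\[
[\mathsf A_{ij},\mathsf A_{ij}^\dagger]=s_j-s_i-(s_j-s_i)=0.
\]
So their real and imaginary parts are commuting quadratures, and we measure all of them. Let $\widehat\bY$ be the Hermitian matrix whose $(i,j)$ entry is the outcome of $\mathsf A_{ij}/\sqrt{m'}$ at these positions, and whose block with $i,j>r$ is zero.

\paragraph{Step 4: output.} Return
\[
\hrho=\widehat\bY-\bS+\Bigl(1-\frac{rd}{\tau m}-\tr(\widehat\bY-\bS)\Bigr)\bsigma.
\]

\subsection{Analysis}

\begin{lemma}\label{lem:exact}
There is a random matrix $\bG$, whose law given $\bX$ is that of $\bG_{\bsigma}$, such that
\[
\hrho-\rho=\frac{\|\bM_0\|_F}{\sqrt{m'}}\,\bG+\frac{(\|\bX\|_F^2-rd)\,\bsigma-\bX\bX^\dagger}{\tau m}.
\]
\end{lemma}

\begin{proof}
Condition on $\bX$, and work in the bases of Step~3. In a coherent state, commuting quadratures are jointly Gaussian and have the same covariance as in the vacuum. The means of $\mathsf A_{jj}/\sqrt{m'}$ and $\mathsf A_{ij}/\sqrt{m'}$ are
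\[
2\sqrt{s_j}\re M_{jj}=\bY_{jj}\qquad\text{and}\qquad\sqrt{s_j}\,M_{ij}+\sqrt{s_i}\,\overline{M_{ji}}=\bY_{ij}.
\]
The block of $\bY$ with $i,j>r$ vanishes. In the vacuum, $\mathsf A_{jj}^2$ and $\mathsf A_{ij}\mathsf A_{ij}^\dagger$ have expectation $s_j$, and $\mathsf A_{ij}^2$ has expectation~$0$.

So $\bm\Xi=\sqrt{m'}(\widehat\bY-\bY)$ has independent centered Gaussian entries on and below the diagonal. They are real on the diagonal and circular below it, and they have variance $s_j$ in column $j$. By~\eqref{eq:G-rep}, $\bm\Xi-\bsigma\tr\bm\Xi=\sqrt{\tr\bS}\;\bG$, where $\bG$ has the law of $\bG_{\bsigma}$.

Finally, expanding $(M-\bM_0)(M-\bM_0)^\dagger=\bX\bX^\dagger/(\tau m)$ gives $\bY-\bS=\rho-\bX\bX^\dagger/(\tau m)$. Substitute this and $\widehat\bY=\bY+\bm\Xi/\sqrt{m'}$ into Step~4, and use $\tr\bS=\|\bM_0\|_F^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
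We exclude three events.
\begin{itemize}
\item Step~1 asks for more than $n$ copies. By~\eqref{eq:poisson}, this has probability at most $\tau\delta$.
\item The conclusion of Lemma~\ref{lem:second} fails for $\bX$. This has probability at most $\tau\delta$.
\item $N(\bG)>Q_{\bsigma}((1-2\tau)\delta)$. This has probability $(1-2\tau)\delta$.
\end{itemize}
Their total probability is at most $\delta$. Suppose none of them occurs. Since $\bsigma$ has rank at most $r$, Lemma~\ref{lem:quantile} gives $N(\bG)\le(1+C\tau)Q$. By~\eqref{eq:second-a}, $\|\bM_0\|_F\le1+C\tau^{3/2}$. By~\eqref{eq:second-b} and $N(\bsigma)\le1$, the second term in Lemma~\ref{lem:exact} has norm at most $C\tau Q/\sqrt n$. Since $\sqrt{m'}=(1-\tau)\sqrt n$, we conclude that $N(\hrho-\rho)\le(1+C\tau)Q/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
By Proposition~\ref{prop:size}, $Q^2\asymp rd+\ln(1/\delta)$. So $\beta\asymp\eps^2$ for every $n$ within a factor $2$ of $Q^2/\eps^2$. Let $C'$ be a sufficiently large universal constant. By Theorem~\ref{thm:main}, $\lceil(1+C'\eps^{2/5})Q^2/\eps^2\rceil$ copies suffice, and $\lfloor(1-C'\eps^{2/5})Q^2/\eps^2\rfloor$ copies do not. Fewer copies do not suffice either, since an algorithm can discard copies.
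\end{proof}

\section{A central limit theorem for Keyl's algorithm}\label{sec:keyl}

For a partition $\lambda\vdash n$ with at most $d$ rows, let $\pi_\lambda$ be the corresponding irreducible polynomial representation of $GL_d$. Let $D_\lambda$ be its dimension, $s_\lambda$ its character, and $v_\lambda$ a unit highest weight vector. Thus $\pi_\lambda(R)v_\lambda=\prod_iR_{ii}^{\lambda_i}\,v_\lambda$ for upper triangular $R$. Let $f_\lambda$ be the number of standard tableaux of shape~$\lambda$. Schur--Weyl duality and the hook-content formula give
\begin{equation}\label{eq:rep}
(\tr X)^n=\sum_\lambda f_\lambda s_\lambda(X),\qquad\prod_{i=1}^d\frac{(\lambda_i+d-i)!}{(d-i)!}=\frac{n!\,D_\lambda}{f_\lambda}.
\end{equation}
On input $\rho^{\otimes n}$, Keyl's measurement~\cite{Key06,OW16} returns a pair $(\blambda,\bU)$ with law
\[
f_\lambda D_\lambda\,\langle v_\lambda|\pi_\lambda(U^\dagger\rho U)|v_\lambda\rangle\,dU,
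\]
where $dU$ is Haar measure on $U(d)$. The algorithm outputs $\hrho=\bU\diag(\blambda/n)\bU^\dagger$.

We will not expand this density, which is awkward near repeated eigenvalues. Instead we add noise to the output until its law becomes explicit, and then remove the noise in the limit. Given $(\blambda,\bU)$, let $\bR$ be upper triangular with independent entries. Those above the diagonal are standard complex Gaussians, and those on it are positive with $\bR_{ii}^2\sim\mathrm{Gamma}(\blambda_i+d-i+1)$. Put $\bZ=\bU\bR$.

\begin{lemma}\label{lem:wishart}
The matrix $\bZ\bZ^\dagger$ has the same law as $(\bm\zeta\sqrt\rho+\bX^\perp)(\bm\zeta\sqrt\rho+\bX^\perp)^\dagger$. Here $\bm\zeta>0$ has $\bm\zeta^2\sim\mathrm{Gamma}(n+1)$, and $\bX^\perp$ is the component of an independent $d\times d$ Ginibre matrix orthogonal to~$\sqrt\rho$.
\end{lemma}

After normalization, this is the output law of the algorithm of~\cite{PSTW25} that applies Hayashi's measurement to a random purification in $\C^d\otimes\C^d$.

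\begin{proof}
The QR decomposition of a Ginibre matrix has a Haar unitary factor and an independent triangular factor, the latter distributed as $\bR$ with $\lambda=0$. Passing to a general $\lambda$ tilts the law of $\bR$ by $\prod_iR_{ii}^{2\lambda_i}$, whose normalizing constant is the product in~\eqref{eq:rep}. So, relative to Ginibre measure, $(\blambda,\bZ)$ has density
\[
\frac{f_\lambda^2}{n!}\,\langle v_\lambda|\pi_\lambda(U^\dagger\rho U)|v_\lambda\rangle\prod_iR_{ii}^{2\lambda_i}=\frac{f_\lambda^2}{n!}\,\langle v_\lambda|\pi_\lambda(Z^\dagger\rho Z)|v_\lambda\rangle.
\]
Multiplying $\bZ$ on the right by an independent Haar unitary does not change $\bZ\bZ^\dagger$. By Schur's lemma, the resulting matrix has density
\[
\sum_\lambda\frac{f_\lambda^2}{n!\,D_\lambda}\,s_\lambda(Z^\dagger\rho Z)=\frac1{n!}\int\bigl|\langle\sqrt\rho\,V,Z\rangle\bigr|^{2n}\,dV.
\]
The equality follows from~\eqref{eq:rep} and Schur orthogonality. The right side is a mixture of densities indexed by $V$, and all of them give the same law to $ZZ^\dagger$. So we may take $V=I$. The density $|\langle\sqrt\rho,Z\rangle|^{2n}/n!$ tilts only the coordinate of $Z$ along the unit vector $\sqrt\rho$, making its squared modulus $\mathrm{Gamma}(n+1)$. Its phase can be absorbed into $\bX^\perp$.
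\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keyl}(i)]
Run the construction above on $\rho_n^{\otimes n}$, and put
\[
\bm A_n=\sqrt n\,(\hrho-\rho_n),\qquad\bm B_n=(\bZ\bZ^\dagger-n\hrho)/\sqrt n.
\]
Fix a Hermitian matrix $H$. By Lemma~\ref{lem:wishart}, $\bm A_n+\bm B_n$ has the law of
\[
\frac{\bm\zeta^2-n}{\sqrt n}\,\rho_n+\frac{\bm\zeta}{\sqrt n}\bigl(\bX^\perp\sqrt{\rho_n}+\sqrt{\rho_n}\,(\bX^\perp)^\dagger\bigr)+\frac{\bX^\perp(\bX^\perp)^\dagger}{\sqrt n}.
\]
Hence $\tr(H(\bm A_n+\bm B_n))$ converges in distribution to a centered Gaussian of variance
\begin{equation}\label{eq:total}
(\tr\rho H)^2+2\bigl(\tr\rho H^2-(\tr\rho H)^2\bigr)=\sum_{i,j}(\alpha_i+\alpha_j)|H_{ij}|^2-(\tr\rho H)^2,
\end{equation}
where entries are taken in an eigenbasis of $\rho$.

Now condition on $(\blambda,\bU)$. We have $\bm B_n=\bU(\bR\bR^\dagger-\diag\blambda)\bU^\dagger/\sqrt n$. Up to errors that are bounded in probability uniformly in $n$ and $\blambda$, we have $(\bR\bR^\dagger)_{ii}=\bR_{ii}^2$, and $(\bR\bR^\dagger)_{ij}=\sqrt{\blambda_j}\,\bR_{ij}$ for $i<j$. For a state $\sigma$ with eigenvalues $x_i$, define
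\[
\mathcal M(\sigma)=\sum_{i,j}\min\{x_i,x_j\}\,|H_{ij}|^2,
\]
with entries taken in an eigenbasis of $\sigma$. The characteristic functions of the Gamma and Gaussian laws then give, uniformly in $(\blambda,\bU)$,
\begin{equation}\label{eq:noise}
\E\bigl[e^{\mathrm i\tr H\bm B_n}\mid\blambda,\bU\bigr]=e^{-\mathcal M(\hrho)/2}+o(1).
\end{equation}

The function $\mathcal M$ is continuous, even at repeated eigenvalues. Indeed, $\mathcal M(\sigma)=\tr\sigma H^2-\frac12\langle H,|\mathrm{ad}_\sigma|H\rangle$, where $\mathrm{ad}_\sigma$ is the self-adjoint map $X\mapsto\sigma X-X\sigma$. The sequences $\bm B_n$ and $\bm A_n+\bm B_n$ are tight, so $\bm A_n$ is tight and $\hrho\to\rho$ in probability. Since $\bm A_n$ is determined by $(\blambda,\bU)$, equation~\eqref{eq:noise} implies
\[
\E\bigl[e^{\mathrm i\tr H(\bm A_n+\bm B_n)}\bigr]=e^{-\mathcal M(\rho)/2}\,\E\bigl[e^{\mathrm i\tr H\bm A_n}\bigr]+o(1).
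\]
Combine this with~\eqref{eq:total} and the identity $\alpha_i+\alpha_j-\min\{\alpha_i,\alpha_j\}=\max\{\alpha_i,\alpha_j\}$. We obtain
\[
\E\bigl[e^{\mathrm i\tr H\bm A_n}\bigr]\to\exp\bigl(-\tfrac12\Var[\tr H\bG_\rho]\bigr)
\]
for every Hermitian $H$, which proves the theorem.
\end{proof}

\end{document}
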